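\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}
\newcommand{\tod}{\xrightarrow{\mathcal{D}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}_0}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{Sharp conditions in the central limit theorem for Latin hypercube sampling with dependence, with an application to basket options}
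\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latin hypercube sampling with dependence estimates $\E[f(U)]$ from the ranks of a sample of $U$, where $U$ is distributed according to a copula $C$. Aistleitner, Hofer and Tichy proved that the estimator is asymptotically normal if $C$ has continuous partial derivatives and $f$ is right-continuous with bounded Hardy--Krause variation. We prove a central limit theorem which contains theirs, admits unbounded integrands of infinite variation, and does not require $C$ to be smooth. We then determine all copulas for which the central limit theorem holds for every Lipschitz integrand. Among copulas of full support, these are exactly the absolutely continuous ones. The theorem extends to Lipschitz payoffs of variables with absolutely continuous quantile functions whose distribution functions satisfy $\int\sqrt{F(1-F)}\,dx<\infty$, and this tail condition cannot be weakened. As an application we treat Asian and lookback basket options in a variance gamma model.
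\end{abstract}

\section{Introduction}
This article is concerned with the error of a variance reduction method for functionals of dependent random variables. \emph{Latin hypercube sampling} (LHS), due to \citet{mckay}, stratifies every coordinate of the input, but presupposes that the coordinates are independent. \emph{Latin hypercube sampling with dependence} (LHSD), proposed by \citet{stein} and developed by \citet{packham}, removes this restriction. One draws independent vectors $U_1,\dots,U_n$ from a copula $C$ and moves each coordinate into the stratum indicated by its rank. The average of $f$ over the resulting points $V_{1,n},\dots,V_{n,n}$ estimates $\E[f(U)]=\int f\,dC$.

The standard Monte Carlo estimator is asymptotically normal as soon as $f(U)$ has finite variance. Much more is assumed in the known theorems of the form
\begin{equation}\label{clt}
Z_n(f):=\frac1{\sqrt n}\sum_{i=1}^n\bigl(f(V_{i,n})-\E[f(U)]\bigr)\tod N(0,\sigma^2_{LHSD}).
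\end{equation}
The bivariate case was treated in \citep{packham} by means of \citep{frw}. \citet[Theorem 3.2]{aht} proved \eqref{clt} in every dimension, for copulas with continuous partial derivatives and right-continuous integrands of bounded Hardy--Krause variation.

Since the estimator is a rank statistic, later work on empirical copulas is also relevant. \citet{rwz} treat functions of bounded variation under the weaker smoothness condition of \citet{segers}. Following \citep{vw}, they also treat continuously differentiable functions on the closed cube under an arbitrary copula. \citet{bsv} allow the derivatives of $C$ to be discontinuous on a null set, at the price of a weaker mode of convergence. \citet{bbv} admit unbounded functions of locally bounded Hardy--Krause variation under conditions on the second derivatives of $C$; see \citep{fp} for higher dimensions. Products of univariate scores go back to \citep{rsz,ruymgaart}. For the distribution function of a sum, \citet{mainik} obtains the rate $n^{-1/2}$ but no limit law. The typical basket payoff falls outside these results. It is unbounded and has a kink along a hypersurface, and such a kink generally makes the variation infinite in dimension three or more \citep{owen2}.

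We prove the following results.
\begin{itemize}
\item Theorem \ref{T1} gives \eqref{clt} under bounds on the mean oscillation of $f$ and a differentiability condition on the pair $(f,C)$. It contains the theorem of \citep{aht}. It also covers Lipschitz payoffs under every absolutely continuous copula, with no assumption on the density (Theorem \ref{T2}). For copulas of full support, the differentiability condition is necessary for local asymptotic linearity (Proposition \ref{converse}).
\item Theorem \ref{T3} describes explicitly all copulas for which \eqref{clt} holds for every Lipschitz $f$. If $C$ has full support, the condition is absolute continuity. When the condition fails, there is a Lipschitz $f$ for which $Z_n(f)$ has no limit law at all. This can happen for copulas with continuous partial derivatives.
\item Theorem \ref{T4} shows that our tail condition on the marginals is the best possible. In particular, finite variance is not enough.
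\end{itemize}
To our knowledge these results are new. Unlike some of the papers above, we consider one integrand at a time and independent samples only.

Section 2 fixes the notation and collects two results from analysis, which are needed only for the necessity part of Theorem \ref{T3}. Section 3 contains the main results, and Section 4 applies them to option pricing.

\section{Preliminaries}
\subsection{Latin hypercube sampling with dependence}
Let $d\ge2$, $I=(0,1)^d$, $I_k=[1/k,1-1/k]^d$ and $w(t)=t(1-t)$. We write $u=(u^1,\dots,u^d)$ and use $|\cdot|$ for the maximum norm. A copula is identified with its probability measure. Let $U,U_1,U_2,\dots$ be independent with law $C$. Let $F_n^j$ be the empirical distribution function of $U_1^j,\dots,U_n^j$, and let $r^j_{i,n}=nF_n^j(U_i^j)$ be the rank of $U_i^j$. The LHSD sample $V_i=V_{i,n}$ is given by
\[
V^j_{i,n}=\frac{r^j_{i,n}-1+\eta^j_{i,n}}{n},
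\]
where the offsets $\eta^j_{i,n}$ are random variables in $[0,1]$.

We assume that in each coordinate the offsets in the first and the last stratum are equal to $1/2$ or uniformly distributed. All other offsets are arbitrary. Both usual choices in \citep{packham} are included. For bounded $f$ the assumption is no restriction, since moving at most $2d$ points changes $Z_n(f)$ by $O(n^{-1/2})$.

For a tuple $h=(h^1,\dots,h^d)$ of functions on $[0,1]$ we put $h(u)=(h^1(u^1),\dots,h^d(u^d))$. Define
\[
G_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(f(U_i)-\E[f(U)]\bigr),\qquad
\xi(x,u)=\bigl(\ind_{\{x^j\le u^j\}}-u^j\bigr)_{1\le j\le d},
\]
and $\alpha_n^j(t)=\sqrt n(F_n^j(t)-t)$. Then
\begin{equation}\label{shift}
\alpha_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\xi(U_i,u),\qquad
\Bigl|V_i-U_i-\frac{\alpha_n(U_i)}{\sqrt n}\Bigr|\le\frac1n.
\end{equation}
Let $\cC$ be the Banach space of tuples of continuous functions vanishing at $0$ and $1$, and let $\cH$ be the dense subspace of Lipschitz tuples. By Donsker's theorem, $\alpha_n$ converges in distribution to a centred Gaussian element $B$ of $\cC$. Hence for each $\delta>0$ there is a finite set $\cH_\delta\subset\cH$ with
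\begin{equation}\label{net}
\liminf_{n\to\infty}\Prob\bigl(\|\alpha_n-h\|_\infty<\delta/2\text{ for some }h\in\cH_\delta\bigr)\ge1-\delta.
\end{equation}

The next definition records the directions in which ranking can displace a point.

\begin{definition}[Regular copulas]
For $u\in I$, let $A_0(u)$ be the linear span of the values which $\xi(U,u)$ takes with positive probability. Equivalently, $A_0(u)$ is the range of the matrix
\[
\bigl(\Prob(U^j\le u^j,U^l\le u^l)-u^ju^l\bigr)_{j,l}.
\]
Put $A(u)=u+A_0(u)$. Since $\xi(U,u)$ is centred, $A(u)$ is the affine hull of some vertices of the cube, and it has dimension at least one. Thus only finitely many spaces $A$ occur, and the Borel sets $E_A=\{u\in I:A(u)=A\}\subset A$ partition $I$. We call $C$ \emph{regular} if, for each $A$, the restriction of $C$ to $E_A$ is absolutely continuous with respect to Lebesgue measure on $A$.
\end{definition}

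\begin{rem}\label{regrem}
Every absolutely continuous copula is regular. If $C$ has full support, then $A(u)=\R^d$ for all $u$, so $C$ is regular if and only if it is absolutely continuous. The comonotone copula is singular but regular, because $A(u)$ is the diagonal whenever $u$ lies on the diagonal.
\end{rem}

\subsection{Two results on Lipschitz functions}
By a \emph{null sequence} we mean a sequence of functions which tends to zero uniformly and has bounded Lipschitz constants.

Let $\mathcal F$ be the Lipschitz-free space over $[0,1]^d$. It is the closure of the finitely supported measures of total mass zero in the dual of the space of Lipschitz functions modulo constants, and the latter space is the dual of $\mathcal F$. Building on a theorem of Bourgain, \citet[Theorem 3]{cdw} proved that every weak Cauchy sequence in $\mathcal F$ converges weakly in $\mathcal F$. We use this in the following form.

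\begin{proposition}\label{wsc}
Let $\mu_n$ be finite signed Borel measures on $[0,1]^d$ of total mass zero. Suppose that $\Lambda(f)=\lim_n\int f\,d\mu_n$ exists in $\R$ for every Lipschitz $f$. Then $\Lambda(f_l)\to0$ for every null sequence $(f_l)$.
\end{proposition}
\begin{proof}
Discretisation shows that $\mu_n\in\mathcal F$. The sequence is weakly Cauchy, so $\Lambda\in\mathcal F$. The conclusion holds for finitely supported measures and is preserved under norm limits.
\end{proof}

The second result is due to \citet[Corollary 1.12]{dpr}.

\begin{proposition}\label{dpr}
Let $T_1,\dots,T_k$ be finite $\R^k$-valued measures on $\R^k$ whose distributional divergences are finite measures. Let $\mu$ be a positive Radon measure with $\mu\ll|T_i|$ for all $i$. If the vectors $\frac{dT_i}{d|T_i|}(x)$, $1\le i\le k$, span $\R^k$ for $\mu$-a.e.\ $x$, then $\mu$ is absolutely continuous.
\end{proposition}

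The following consequence is a variant of the closability results in \citep{dlp,abm}. We include a proof of the form that we need.

\begin{lemma}\label{closable}
Let $\mu$ be a finite positive Borel measure on $\R^k$. If $\int\nabla f_l\,d\mu\to0$ for every null sequence in $C_c^\infty(\R^k)$, then $\mu$ is absolutely continuous.
\end{lemma}
\begin{proof}
In this proof vectors carry the Euclidean norm. Fix $\delta>0$ and $i\le k$. There is a constant $\kappa$ with
\[
\Bigl|\int\partial_if\,d\mu\Bigr|\le\delta\|\nabla f\|_\infty+\kappa\|f\|_\infty,\qquad f\in C_c^\infty(\R^k).
\]
Otherwise we could find $f_l$ with $\|\nabla f_l\|_\infty=1$ and $\mu(\R^k)\ge|\int\partial_if_l\,d\mu|>\delta+l\|f_l\|_\infty$, contrary to the assumption.

By the theorems of Hahn--Banach and Riesz, $\int\partial_if\,d\mu=\int\nabla f\cdot d\lambda_i+\int f\,d\tau_i$ for a vector measure $\lambda_i$ of total variation at most $\delta$ and a finite signed measure $\tau_i$. Thus $T_i=e_i\mu-\lambda_i$ has divergence $-\tau_i$. Let $p_i$ be the density of the $\mu$-absolutely continuous part of $\lambda_i$, and let $E=\{\max_i|p_i|<1/k\}$. Then $\mu(\R^k\setminus E)\le k^2\delta$, and on $E$ the vectors $e_i-p_i$ are linearly independent. Proposition \ref{dpr} therefore applies to $\mu|_E$. The singular part of $\mu$ has mass at most $k^2\delta$, and $\delta$ was arbitrary.
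\end{proof}

\section{Central limit theorem and sharpness of the conditions}
\subsection{The central limit theorem}
The proof in \citep{aht} integrates by parts in all variables, which is the reason for its assumption on the variation of $f$. We compare $f(V_i)$ with $f(U_i)$ directly, and for this purpose we measure the regularity of $f$ by averaged oscillations, in the spirit of \citep{sendov}.

Let $f:I\to\R$ be a Borel function. Denote by $\omega(x,r)$ the oscillation of $f$ on the open cube $\{v:|v-x|<r\}$, and by $\Omega_\eps(u)$ its oscillation on the box
\[
Q_\eps(u)=\Bigl\{v:|v^j-u^j|<\min\bigl(\eps\sqrt{w(u^j)},\,w(u^j)/2\bigr)\text{ for all }j\Bigr\}\subset I.
\]
With $\logit t=\log(t/(1-t))$, put
\[
\rho(u,v)=\max_j|\logit u^j-\logit v^j|,\qquad f_R^*(u)=\sup\{|f(v)|:\rho(u,v)<R\}.
\]
The functions $\omega$, $\Omega_\eps$ and $f_R^*$ are lower semicontinuous, hence measurable. If $v\in Q_\eps(u)$, then $\rho(u,v)<2$ and $w(v^j)\ge w(u^j)/2$.

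\begin{definition}[Admissible integrands]
We call $f$ \emph{admissible} for $C$ if the following conditions hold.
\begin{itemize}
\item[(A1)] $f$ is bounded on compact subsets of $I$, and $f_R^*\in L^2(C)$ for every $R>0$.
\item[(A2)] For every compact $K\subset I$ there is a constant $L$ such that, for all $h\in\cH$ and $\delta>0$,
\[
\limsup_{\eps\to0}\frac1\eps\int_K\omega\bigl(u+\eps h(u),\eps\delta\bigr)\,dC(u)\le L\delta.
\]
\item[(A3)] $\displaystyle\Theta:=\sup_{\eps>0}\frac1\eps\int_I\Omega_\eps\,dC<\infty$ \ and \ $\displaystyle\lim_{k\to\infty}\limsup_{\eps\to0}\frac1\eps\int_{I\setminus I_k}\Omega_\eps\,dC=0$.
\end{itemize}
\end{definition}

\begin{definition}[Domination]
Let $g=(g_1,\dots,g_d)$ consist of non-decreasing functions on $(0,1)$. We say that $g$ \emph{dominates} $f$ on $E\subset I$ if
\[
|f(u)-f(v)|\le\sum_{j=1}^d|g_j(u^j)-g_j(v^j)|,\qquad u,v\in E.
\]
We call $g$ absolutely continuous if the measures $dg_j$ are, and we put $J(g)=\sum_j\int\sqrt w\,dg_j$.
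\end{definition}

For $\chi\in C_c^\infty(I)$, a bounded Borel tuple $h$ and small $\eps\|h\|_\infty$, let
\[
D_\eps^\chi(h)=\frac1\eps\int\chi(u)\bigl[f(u+\eps h(u))-f(u)\bigr]\,dC(u).
\]
Put $\eps_n=n^{-1/2}$. Then $D^\chi_{\eps_n}(\alpha_n)$ is defined with probability tending to one. Fix functions $\chi_k\in C_c^\infty(I)$ with $\ind_{I_k}\le\chi_k\le1$. The following expansion holds for every copula. The first step of its proof is a bracketing argument familiar from residual empirical processes, cf.\ \citep{koul}.

\begin{lemma}\label{expansion}
If $f$ is admissible, then for every $\gamma>0$
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\Prob\bigl(|Z_n(f)-G_n(f)-D_{\eps_n}^{\chi_k}(\alpha_n)|>\gamma\bigr)=0.
\]
\end{lemma}
\begin{proof}
Write $\eps=\eps_n$ and $Z_n(f)-G_n(f)=X_n+Y_n$, where
\[
X_n=\eps\sum_i\chi_k(U_i)[f(V_i)-f(U_i)],\qquad Y_n=\eps\sum_i(1-\chi_k(U_i))[f(V_i)-f(U_i)].
\]

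\emph{Step 1: the interior.} Fix $k$ and $\delta$, and let $K$ be the support of $\chi_k$. For $h\in\cH_\delta$, let $p^+(u)$ and $p^-(u)$ be the supremum and the infimum of $\chi_k(u)[f(v)-f(u)]$ over $|v-u-\eps h(u)|<\eps\delta$. For large $n$ these functions are uniformly bounded, and
\[
|p^\pm(u)|\le\ind_K(u)\,\omega\bigl(u,\eps(\|h\|_\infty+\delta)\bigr).
\]
By (A2) for the zero tuple, $\int(p^\pm)^2\,dC\to0$, so $G_n(p^\pm)=\op(1)$.

Suppose that $\|\alpha_n-h\|_\infty<\delta/2$ and that $n$ is large. By \eqref{shift}, $X_n$ lies between the two numbers $G_n(p^\pm)+\eps^{-1}\int p^\pm dC$. Also, $D_\eps^{\chi_k}(\alpha_n)$ lies between the two numbers $\eps^{-1}\int p^\pm dC$. Hence
\[
|X_n-D_\eps^{\chi_k}(\alpha_n)|\le|G_n(p^+)|+|G_n(p^-)|+\frac1\eps\int_K\omega(u+\eps h(u),\eps\delta)\,dC\le L\delta+\op(1).
\]
Since $\cH_\delta$ is finite and $\delta$ is arbitrary, \eqref{net} gives $X_n=D_\eps^{\chi_k}(\alpha_n)+\op(1)$.

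\emph{Step 2: exceptional points.} Given $U_i=u$, the variable $N=r^j_{i,n}-1$ is binomial with parameters $n-1$ and $u^j$, and $n|V_i^j-u^j|\le|N-\E N|+1$. If $nw(u^j)\ge1$, the last expression has fourth moment at most $40(nw(u^j))^2$. In this case
\begin{equation}\label{tail}
\Prob\Bigl(|V_i^j-u^j|\ge s\sqrt{w(u^j)/n}\Bigm|U_i=u\Bigr)\le40s^{-4},\qquad s>0.
\end{equation}
Call $i$ \emph{exceptional} if, for some $j$, either $w(U_i^j)<1/n$ or $|V_i^j-U_i^j|\ge w(U_i^j)/2$. By \eqref{tail} this has probability at most
\[
d\int_0^1\min\bigl(1,640(nw(t))^{-2}\bigr)\,dt=O(1/n).
\]
So the number of exceptional indices is $\Op(1)$.

Next, $\max_i\rho(U_i,V_i)=\Op(1)$. Indeed, the order statistics $U^j_{(r)}$ are distributed as $S_r/S_{n+1}$, where the $S_r$ are partial sums of independent standard exponential variables, and $\sup_r|\log(S_r/r)|<\infty$ almost surely. Moreover, $nV^j_{(r)}/r$ lies in $[1/2,1]$ for $r\ge2$, and for $r=1$ it is $1/2$ or uniform. This bounds $\max_i|\log(V_i^j/U_i^j)|$ in probability. The same argument applies to $(1-V_i^j)/(1-U_i^j)$.

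By (A1), $\max_if_R^*(U_i)=\op(\sqrt n)$ for each $R$. Therefore $\max_i|f(V_i)-f(U_i)|=\op(\sqrt n)$, and the exceptional indices contribute $\op(1)$ to $Y_n$.

\emph{Step 3: the remaining points.} If $i$ is not exceptional, let $m_i$ be the least positive integer $m$ with $V_i\in Q_{m\eps}(U_i)$. By \eqref{tail}, the conditional probability given $U_i$ that $i$ is not exceptional and $m_i=m$ is at most $640d\,m^{-4}$. The contribution of these indices to $Y_n$ thus has $L^1$-norm at most
\[
640d\sum_{m\ge1}m^{-3}\,\frac1{m\eps}\int_{I\setminus I_k}\Omega_{m\eps}\,dC.
\]
The terms of the series are bounded by $\Theta m^{-3}$. By (A3) and Fatou's lemma, its upper limit as $n\to\infty$ tends to zero as $k\to\infty$.
\end{proof}

\begin{theorem}\label{T1}
Let $C$ be any copula and let $f$ be admissible. Assume one of the following conditions.
\begin{itemize}
\item[(D1)] For every $\chi\in C_c^\infty(I)$, the function $t\mapsto\int\chi(u)f(u+t)\,dC(u)$ is differentiable at $0\in\R^d$.
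\item[(D2)] On each $I_k$, $f$ is dominated by some absolutely continuous $g$. Moreover, for $C$-a.e.\ $u$ the restriction of $f$ to $A(u)\cap I$ is differentiable at $u$, with gradient $\nabla_Cf(u)\in A_0(u)$.
\end{itemize}
Under (D1), the gradient at $0$ equals $\int\chi\,d\nu$ for an $\R^d$-valued Radon measure $\nu$ on $I$. Under (D2), put $d\nu=\nabla_Cf\,dC$. In both cases the function
\begin{equation}\label{psi}
\psi_f(x)=f(x)+\int_I\xi(x,u)\cdot d\nu(u)
\end{equation}
belongs to $L^2(C)$, and
\[
Z_n(f)=G_n(\psi_f)+\op(1)\tod N(0,\sigma^2_{LHSD}),\qquad\sigma^2_{LHSD}=\Var\psi_f(U).
\]
\end{theorem}
\begin{proof}
Write $d\nu=b\,d\mu$ with a positive measure $\mu$ and a vector field $b$. We shall prove
\begin{align}
&D_{\eps_n}^\chi(\alpha_n)=\int\chi\,\alpha_n\cdot d\nu+\op(1)\qquad\text{for all }\chi\in C_c^\infty(I),\label{lin}\\
&\int_I\|b(u)\cdot\xi(U,u)\|_2\,d\mu(u)<\infty.\label{mink}
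\end{align}
These statements imply the theorem. By \eqref{mink} and Minkowski's inequality, the integral in \eqref{psi} is a centred element of $L^2(C)$, and $G_n(\psi_f)=G_n(f)+\int\alpha_n\cdot d\nu$. Furthermore,
\[
\Bigl\|\int(1-\chi_k)\alpha_n\cdot d\nu\Bigr\|_2\le\int(1-\chi_k(u))\|b(u)\cdot\xi(U,u)\|_2\,d\mu(u),
\]
which tends to zero as $k\to\infty$, uniformly in $n$. It remains to combine \eqref{lin} with Lemma \ref{expansion} and the classical central limit theorem.

\emph{Case (D1).} Let $\chi$ be supported in a compact set $K$. By (A2), the gradient in (D1) has norm at most $2L\|\chi\|_\infty$. The Riesz representation theorem gives $\nu$.

Let $h\in\cH$ and $\delta>0$. Choose a finite smooth partition of unity $(\theta_l)$ on $K$ and vectors $t_l$ such that $|h(u)-t_l|<\delta$ on the support of $\theta_l$. Regarding $t_l$ as a constant tuple, we have
\[
\Bigl|D_\eps^\chi(h)-\sum_lD_\eps^{\chi\theta_l}(t_l)\Bigr|\le\frac{\|\chi\|_\infty}\eps\int_K\omega(u+\eps h(u),\eps\delta)\,dC(u).
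\]
By (D1), the sum tends to $\sum_l\int\chi\theta_l\,t_l\cdot d\nu$. Letting $\eps\to0$ and then $\delta\to0$, we obtain
\begin{equation}\label{deriv}
\lim_{\eps\to0}D_\eps^\chi(h)=\int\chi\,h\cdot d\nu.
\end{equation}
The same oscillation integral bounds $|D_\eps^\chi(\alpha_n)-D_\eps^\chi(h)|$ when $\|\alpha_n-h\|_\infty<\delta$. Hence \eqref{lin} follows from \eqref{deriv}, (A2) and \eqref{net}.

Now choose $h\in\cH$ with $h(u)=\sqrt{w(u^j)}\,e_j$ on $K$. For small $\eps$ we have $u+\eps h(u)\in Q_{2\eps}(u)$ on $K$, so \eqref{deriv} gives $|\int\chi(u)\sqrt{w(u^j)}\,d\nu_j|\le2\Theta\|\chi\|_\infty$. Thus $\int\sqrt{w(u^j)}\,d|\nu_j|\le2\Theta$. This implies \eqref{mink}, since the $j$-th component of $\xi(U,u)$ has $L^2$-norm $\sqrt{w(u^j)}$.

\emph{Case (D2).} Here $\mu=C$ and $b=\nabla_Cf$, which is measurable as a limit of difference quotients on each $E_A$. Let $\Omega(u)=\liminf_{l\to\infty}l\,\Omega_{1/l}(u)$. Fatou's lemma gives $\int\Omega\,dC\le\Theta$. If $z\in A_0(u)$ and $|z^j|<\sqrt{w(u^j)}$ for all $j$, then $u+\eps z\in Q_\eps(u)$ for small $\eps$, and so $|b(u)\cdot z|\le\Omega(u)$. By homogeneity,
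\[
|b(u)\cdot z|\le\Omega(u)\max_j\frac{|z^j|}{\sqrt{w(u^j)}},\qquad z\in A_0(u).
\]
The choice $z=\xi(U,u)$ yields $\|b(u)\cdot\xi(U,u)\|_2\le\sqrt d\,\Omega(u)$, which proves \eqref{mink}. The choice $z=b(u)$ shows that $b$ is $C$-integrable on compact sets.

By \eqref{shift} and Fubini's theorem, almost surely $\alpha_n(u)\in A_0(u)$ for $C$-a.e.\ $u$. On the event $\|\alpha_n\|_\infty<R$, the error in \eqref{lin} is therefore at most
\[
\|\chi\|_\infty\int_K\ \sup_{z\in A_0(u),\,|z|<R}\Bigl|\frac{f(u+\eps_nz)-f(u)}{\eps_n}-b(u)\cdot z\Bigr|\,dC(u),
\]
where $K$ is the support of $\chi$. The integrand tends to zero $C$-a.e. If $g$ dominates $f$ on a neighbourhood of $K$, then for large $n$ the integrand is bounded by
\[
dR|b(u)|+\sum_j\frac{g_j(u^j+\eps_nR)-g_j(u^j-\eps_nR)}{\eps_n}.
\]
For absolutely continuous $g$, these difference quotients converge locally in $L^1$. As $C$ has uniform marginals, they are uniformly integrable on $K$, and the integral tends to zero. Since $\|\alpha_n\|_\infty=\Op(1)$, this proves \eqref{lin}.
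\end{proof}

We now give four classes for which the assumptions can be read off directly. Part (a) contains \citep[Theorem 3.2]{aht}. It is known from \citep{rwz}, and we derive it to show that it is a special case of Theorem \ref{T1}.

\begin{theorem}\label{T2}
The assumptions of Theorem \ref{T1} are satisfied in each of the following cases.
\begin{itemize}
\item[(a)] $f$ is right-continuous and of bounded Hardy--Krause variation on $[0,1]^d$, and each $\partial_jC$ exists and is continuous on $\{u\in[0,1]^d:0<u^j<1\}$.
\item[(b)] $C$ is regular, and $f$ is dominated on $I$ by an absolutely continuous $g$ with $J(g)<\infty$.
\item[(c)] $C$ is regular and $f$ is locally Lipschitz on $I$. Moreover, $|f(u)|\le M(u)$ and $w(u^j)|\partial_jf(u)|\le M(u)$ for all $j$ and Lebesgue-a.e.\ $u$, where $M_R^*\in L^p(C)$ for some $p>2$ and all $R$.
\item[(d)] $f:[0,1]^d\to\R$ is non-decreasing in each argument, and $C$ has a density $c$ which is continuous on $I$ and satisfies $\int_Ic_2^*(u)\sum_jw(u^j)^{-1/2}\,du<\infty$.
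\end{itemize}
In (b) and (c) the copula may be arbitrary if $f$ is differentiable at $C$-a.e.\ point.
\end{theorem}
\begin{proof}
In case (a), $f(u)=\lambda([0,u])$ for a finite signed measure $\lambda$ on $[0,1]^d$, by \citep[Theorem 3]{ad}. Hence $f$ is dominated by the bounded functions $g_j(t)=|\lambda|(\{a:a^j\le t\})$. In case (c), $f$ is dominated on each $I_k$ by linear functions.

\emph{Condition (A2) in (a)--(c).} Let $K$ lie in the interior of $I_k$, and let $g$ dominate $f$ on $I_k$. Let $h\in\cH$ have Lipschitz constant $\kappa$. For small $\eps$ and each $t$, the set $\{s:|s+\eps h^j(s)-t|<\eps\delta\}$ has length at most $2\eps\delta/(1-\eps\kappa)$. By Fubini's theorem and the uniformity of the marginals, (A2) holds with $L=2\sum_jdg_j([1/k,1-1/k])$.

\emph{Conditions (A1) and (A3) in (a) and (b).} Up to a constant, $g_j(s)=-\int(\ind_{\{s\le t\}}-t)\,dg_j(t)$ for a.e.\ $s$. So $g_j\in L^2(0,1)$ by Minkowski's inequality. Let $\tau_\pm$ be the bi-Lipschitz maps of $(0,1)$ which shift the logit by $\pm R$. Then $f_R^*(u)$ is at most a constant plus $\sum_{j,\pm}|g_j(\tau_\pm(u^j))|$, which proves (A1).

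If $v\in Q_\eps(u)$, then $|u^j-v^j|<2\eps\sqrt{w(v^j)}$. For every Borel set $E\subset I$, Fubini's theorem therefore gives
\[
\frac1\eps\int_E\Omega_\eps\,dC\le\sum_j\int\frac1\eps\Prob\bigl(U\in E,\ |U^j-t|<2\eps\sqrt{w(t)}\bigr)\,dg_j(t).
\]
The integrand is at most $4\sqrt{w(t)}$, so $\Theta\le4J(g)$. Let $q_{j,k}(t)$ be its upper limit as $\eps\to0$ for $E=I\setminus I_k$. By dominated convergence, it suffices to show that $q_{j,k}(t)\to0$ for $dg_j$-a.e.\ $t$.

Put $p_{j,k}(s)=\Prob(U\notin I_k\mid U^j=s)$. By Lebesgue's differentiation theorem, $q_{j,k}=4\sqrt w\,p_{j,k}\to0$ Lebesgue-a.e. This settles (b). In case (a), let $C_{j,l}$ be the distribution function of $(U^j,U^l)$. For a.e.\ $s\in(1/k,1-1/k)$,
\[
p_{j,k}(s)\le\sum_{l\ne j}\bigl[\partial_1C_{j,l}(s,1/k)+1-\partial_1C_{j,l}(s,1-1/k)\bigr].
\]
The right-hand side is continuous in $s$ and tends to zero for every $s\in(0,1)$. Hence $q_{j,k}(t)\to0$ for every $t$.

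\emph{Conditions (A1) and (A3) in (c).} We have $f_R^*\le M_R^*$ and
\[
\eps^{-1}\Omega_\eps(u)\le4M_2^*(u)\sum_jw(u^j)^{-1/2}.
\]
The right-hand side is $C$-integrable by H\"older's inequality, since $w^{-1/2}\in L^q(0,1)$ for all $q<2$.

\emph{Condition (D2) in (b) and (c).} So far we have not used regularity, which proves the last sentence of the theorem. Let $g$ dominate $f$ on $I_k$. For $C$-a.e.\ $u$ in the interior of $I_k$, each $g_j$ is differentiable at $u^j$, and then
\[
\limsup_{v\to u}\frac{|f(v)-f(u)|}{|v-u|}<\infty.
\]
By Stepanov's theorem, the restriction of $f$ to an affine space $A$ is differentiable at almost every such point of $A$, with respect to Lebesgue measure on $A$. By regularity, it is differentiable at $C$-a.e.\ point of $E_A$.

\emph{Condition (D1) in (a).} For small $t$,
\[
\int\chi(u)f(u+t)\,dC(u)=\int\Phi(a-t)\,d\lambda(a),\qquad\Phi(a)=\int\chi(u)\ind_{\{u\ge a\}}\,dC(u).
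\]
The function $\Phi$ is Lipschitz on $\R^d$. By dominated convergence, it suffices to show that it is differentiable at each $a\in[0,1]^d$. If some $a^j=1$, then $\Phi$ vanishes near $a$. Otherwise we write
\[
\Phi(a)=\int_I\partial_1\cdots\partial_d\chi(y)\,\Prob(U\ge a\vee y)\,dy.
\]
For a.e.\ $y$, the map $a\mapsto a\vee y$ is affine near the given point and takes values in $I$. The function $x\mapsto\Prob(U\ge x)$ is Lipschitz, and by inclusion--exclusion it is continuously differentiable on $I$. Dominated convergence applies once more.

\emph{Case (d).} The function $f$ is bounded, so (A1) holds. For a box $\Delta$ with side lengths $\ell_j$ and a vector $s\ge0$ with $\Delta\pm s\subset[0,1]^d$, cancellation gives
\begin{equation}\label{mono}
\int_\Delta[f(u+s)-f(u-s)]\,du\le4\|f\|_\infty\operatorname{vol}(\Delta)\sum_js^j/\ell_j.
\end{equation}
By monotonicity, the integrand is the oscillation of $f$ on $[u-s,u+s]$. Since $c$ is locally bounded and the Jacobian of $u\mapsto u+\eps h(u)$ tends uniformly to one, (A2) follows.

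To check (A3), cover $I$ by the boxes $\Delta$ whose sides have the form $[\ell_j,2\ell_j]$ or $[1-2\ell_j,1-\ell_j]$, with $\ell_j\in\{1/4,1/8,\dots\}$. For $u\in\Delta$ we have $w(u^j)\le2\ell_j$ and $\sup_\Delta c\le c_2^*(u)$. Applying \eqref{mono} with $s^j=\min(\eps\sqrt{2\ell_j},\ell_j)$, we get
\[
\frac1\eps\int_\Delta\Omega_\eps\,dC\le8\|f\|_\infty\int_\Delta c_2^*(u)\sum_jw(u^j)^{-1/2}\,du.
\]
Summation over the boxes gives both parts of (A3).

Finally, the distributional derivatives $\partial_jf$ are positive Radon measures on $I$, and $\chi c$ is continuous with compact support. The convolution $t\mapsto\int(\chi c)(u)f(u+t)\,du$ is therefore continuously differentiable near $0$. This is (D1).
\end{proof}

\begin{rem}
Let $C$ be absolutely continuous in (b) or (c). Then \eqref{psi} gives
\[
\sigma^2_{LHSD}=\Var\Bigl(f(U)-\sum_{j=1}^da_j(U^j)\Bigr),\qquad a_j'(t)=\E[\partial_jf(U)\mid U^j=t].
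\]
Thus LHSD acts asymptotically like an additive control variate. For the independence copula, the $a_j$ are the main effects of $f$, and we recover the limit variance of LHS found in \citep{stein,owen}.
\end{rem}

\subsection{Necessity of the conditions}
We say that $Z_n(f)$ is \emph{asymptotically linear} if $Z_n(f)=G_n(\psi)+\op(1)$ for some $\psi\in L^2(C)$. We first show that (D1) is the right condition for an individual integrand.

\begin{proposition}\label{converse}
Let $C$ have full support and let $f$ be admissible. Then (D1) holds if and only if $Z_n(\chi f)$ is asymptotically linear for every $\chi\in C_c^\infty(I)$.
\end{proposition}
\begin{proof}
On a box contained in a fixed compact set, the oscillation of $\chi f$ is at most $\|\chi\|_\infty$ times that of $f$, plus a constant times the diameter. It is zero on boxes which miss the support of $\chi$. Hence $\chi f$ is admissible. By (A2),
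\[
\int(\chi f)(u+t)\,dC(u)=\int\chi(u)f(u+t)\,dC(u)+t\cdot\int f\nabla\chi\,dC+O(|t|^2).
\]
So (D1) is equivalent to the differentiability at $0$ of the left-hand side for all $\chi$. In this form it passes from $f$ to $\chi f$, and Theorem \ref{T1} gives one implication.

Conversely, let $Z_n(\chi f)$ be asymptotically linear, and put
\[
D_\eps(h)=\frac1\eps\int\bigl[(\chi f)(u+\eps h(u))-(\chi f)(u)\bigr]\,dC(u).
\]
Since $\chi f$ has compact support, Lemma \ref{expansion} gives $D_{\eps_n}(\alpha_n)=G_n(\varphi)+\op(1)$ for some $\varphi\in L^2(C)$. By (A2),
\[
\limsup_{\eps\to0}|D_\eps(h)-D_\eps(h')|\le L\|h-h'\|_\infty,\qquad h,h'\in\cH,
\]
and $D_\eps(0)=0$. Hence every subsequence has a further subsequence along which $D_{\eps_n}$ converges pointwise on $\cH$ to a Lipschitz function $D:\cC\to\R$.

Let $\widetilde\alpha_n\in\cC$ be a continuous interpolation of $\alpha_n$ with $\|\widetilde\alpha_n-\alpha_n\|_\infty\le\eps_n$. By \eqref{net} and (A2), $D_{\eps_n}(\alpha_n)=D(\widetilde\alpha_n)+\op(1)$ along the subsequence. The pair $(G_n(\varphi),\widetilde\alpha_n)$ converges in distribution to a centred Gaussian pair $(Y,B)$, and it follows that $Y=D(B)$ almost surely. The support of a centred Gaussian law is a linear subspace. The support of $(Y,B)$ is therefore a linear subspace contained in the graph of $D$.

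We claim that its projection to $\cC$ is dense. Suppose that $\sum_j\int B^jd\mu_j=0$ almost surely, for finite signed measures $\mu_j$ on $(0,1)$. Then $\sum_j\mu_j([U^j,1))$ has variance zero. Thus $\sum_j\mu_j([x^j,1))$ is constant on a dense subset of $I$, and by left continuity on all of $I$. This forces every $\mu_j$ to vanish, and the claim follows from the Hahn--Banach theorem.

Consequently $D$ is linear and does not depend on the subsequence. Take $h$ equal to a constant vector $t$ near the support of $\chi$. We find that $\eps_n^{-1}\int[(\chi f)(u+\eps_nt)-(\chi f)(u)]\,dC$ converges to a linear function of $t$. By (A2) and a finite covering, the convergence is uniform on $|t|\le2$. Every small non-zero vector has the form $\eps_nt$ with $1\le|t|\le2$, so differentiability at $0$ follows.
\end{proof}

To characterise the copulas, we need to pass between convergence in distribution and convergence of moments.

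\begin{lemma}\label{ui}
Let $C$ be any copula, and let $f$ be dominated on $I$ by a continuous $g$ with $J(g)<\infty$. Then the variables $Z_n(f)^2$ are uniformly integrable.
\end{lemma}
\begin{proof}
Let $\overline F_n^j$ be the empirical distribution function of $V_1^j,\dots,V_n^j$. The $U_i^j$ and the $V_i^j$ are in the same order, so
\begin{equation}\label{order}
\sum_i\bigl|\ind_{\{V_i^j\le t\}}-\ind_{\{U_i^j\le t\}}\bigr|=n\bigl|\overline F_n^j(t)-F_n^j(t)\bigr|.
\end{equation}
Integrating with respect to $dg_j$, we obtain
\[
|Z_n(f)|\le|G_n(f)|+\sum_j\int|\alpha_n^j|\,dg_j+\sum_j\int\sqrt n\,\bigl|\overline F_n^j(t)-t\bigr|\,dg_j(t).
\]
The square of the first term is uniformly integrable because $f\in L^2(C)$. In the second term, the integral over $[\delta,1-\delta]$ is bounded in $L^4$. The rest is small in $L^2$ for small $\delta$, uniformly in $n$, because $\|\alpha_n^j(t)\|_2=\sqrt{w(t)}$. For the third term, $|\overline F_n^j(t)-t|\le1/n$, and our assumption on the extreme offsets gives
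\[
n\E\bigl[(\overline F_n^j(t)-t)^2\bigr]\le\min(t,1-t,1/n).
\]
So this term tends to zero in $L^2$, by Minkowski's inequality and dominated convergence.
\end{proof}

\begin{theorem}\label{T3}
For a copula $C$ the following statements are equivalent.
\begin{itemize}
\item[(i)] $C$ is regular.
\item[(ii)] For every $f$ dominated on $I$ by an absolutely continuous $g$ with $J(g)<\infty$, the central limit theorem \eqref{clt} holds, $\E[Z_n(f)]\to0$ and $\E[Z_n(f)^2]\to\sigma^2_{LHSD}$.
\item[(iii)] For every Lipschitz $f$ on $[0,1]^d$, the sequence $Z_n(f)$ converges in distribution.
\item[(iv)] For every Lipschitz $f$ on $[0,1]^d$, the sequence $\E[Z_n(f)^2]$ converges.
\end{itemize}
If $C$ has full support, they hold if and only if $C$ is absolutely continuous.
\end{theorem}
\begin{proof}
The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) follow from Theorems \ref{T1} and \ref{T2}(b) and Lemma \ref{ui}. The last sentence follows from Remark \ref{regrem}. We assume (iv) and prove (i).

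\emph{Step 1: continuity of the limit covariance.} By polarisation,
\[
\Lambda(f,\varphi)=\lim_{n\to\infty}\E[Z_n(f)Z_n(\varphi)]
\]
exists for all Lipschitz $f$ and $\varphi$. For fixed $n$ and $\varphi$, the expectation is the integral of $f$ against the finite signed measure $E\mapsto\E[Z_n(\ind_E)Z_n(\varphi)]$, which has total mass zero. Proposition \ref{wsc} gives
\begin{equation}\label{cont}
\lim_{l\to\infty}\Lambda(f_l,\varphi)=0\qquad\text{for every null sequence }(f_l).
\end{equation}

\emph{Step 2: smooth integrands.} Define $W:L^2(C;\R^d)\to L^2(C)$ by
\[
Wb(x)=\int\xi(x,u)\cdot b(u)\,dC(u).
\]
This operator has a bounded kernel, so it is compact, and $Wb$ always has mean zero. Let $f$ be smooth on $[0,1]^d$. By the last sentence of Theorem \ref{T2}, Theorem \ref{T1} applies to $f$, with $\psi_f=f+W\nabla f$. By Lemma \ref{ui}, $Z_n(f)-G_n(\psi_f)\to0$ in $L^2$. Hence
\begin{equation}\label{covar}
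\Lambda(f,\varphi)=\Cov\bigl(\psi_f(U),\psi_\varphi(U)\bigr)\qquad\text{for smooth }f,\varphi.
\end{equation}

\emph{Step 3: weak limits of gradients.} Let $(f_l)$ be a null sequence of smooth functions such that $\nabla f_l\to b$ weakly in $L^2(C;\R^d)$. We claim that
\begin{equation}\label{perp}
b(u)\perp A_0(u)\qquad\text{for $C$-a.e.\ }u.
\end{equation}
By compactness, $\psi_{f_l}\to Wb$ in $L^2(C)$. For each fixed $m$, \eqref{cont} and \eqref{covar} give
\[
\Cov\bigl(Wb(U),\psi_{f_m}(U)\bigr)=\lim_{l\to\infty}\Lambda(f_l,f_m)=0.
\]
Letting $m\to\infty$, we get $\Var Wb(U)=0$, that is, $Wb=0$.

For a monomial $\theta$, the sequence $(\theta f_l)$ is again null, and its gradients converge weakly to $\theta b$. So $W(\theta b)=0$ as well. For $C$-a.e.\ $x$, all moments of the signed measure $\xi(x,u)\cdot b(u)\,dC(u)$ therefore vanish, and so this measure is zero. By Fubini's theorem, for $C$-a.e.\ $u$ we have $\xi(U,u)\cdot b(u)=0$ almost surely. This is \eqref{perp}.

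\emph{Step 4: absolute continuity.} Fix one of the spaces $A$, and let $P$ be the orthogonal projection onto it. Let $(\varphi_l)$ be a null sequence in $C_c^\infty(A)$, and put $f_l=\varphi_l\circ P$. The gradients $\nabla f_l$ are uniformly bounded and parallel to $A$, and on $A$ they agree with $\nabla\varphi_l$. Any weak subsequential limit $b$ is parallel to $A$. By \eqref{perp}, it vanishes $C$-a.e.\ on $E_A$. It follows that $\int_{E_A}\nabla\varphi_l\,dC\to0$. By Lemma \ref{closable}, the restriction of $C$ to $E_A$ is absolutely continuous with respect to Lebesgue measure on $A$.
\end{proof}

\begin{rem}
A Marshall--Olkin copula $\min(u^{1-a}v,uv^{1-b})$ with $0<a,b<1$ has full support and a singular component. Hence there is a Lipschitz integrand whose scaled LHSD error has no limit law.
\end{rem}

\begin{rem}
For Lipschitz integrands, the smoothness assumption of \citep{aht} is neither necessary nor sufficient. It is not necessary, since checkerboard copulas are regular. To see that it is not sufficient, let $T$ be uniform on $(0,1)$ and let $Y$ be an independent variable with the Cantor distribution. Let $C$ be the average of the independence copula and the law of $(T,T+Y\bmod1)$. Then
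\[
2\,\partial_1C(s,t)=t+\Prob(s+Y\bmod1\le t)
\]
is continuous on $[0,1]^2$, and likewise for $\partial_2C$. But $C$ has full support and is not absolutely continuous.
\end{rem}

It remains to discuss the condition $J(g)<\infty$. If $g_j$ is the quantile function of a distribution function $F$, then $\int\sqrt w\,dg_j=\int\sqrt{F(1-F)}\,dx$. This integral is finite if $F$ has a moment of some order greater than two. It appears in the work of \citet{hoeffding} on centring simple linear rank statistics, and in the limit theory of the empirical Wasserstein distance \citep{bgm}. The next theorem gives a counterexample for every square-integrable, absolutely continuous quantile function which violates the condition.

\begin{theorem}\label{T4}
Let $g\in L^2(0,1)$ be non-decreasing, with $dg$ absolutely continuous and $\int\sqrt w\,dg=\infty$. Let $d=2$ and $f(u)=|g(u^1)-g(u^2)|$, and let all offsets be $1/2$. Then there is an absolutely continuous copula for which $Z_n(f)\to\infty$ in probability along a subsequence.
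\end{theorem}
\begin{proof}
\emph{Step 1: the variance is bounded for every copula.} This is an analogue of the variance inequality of \citet{hajek}. Replace $U_1$ by an independent copy, and denote the new LHSD points by $\widetilde V_i$. In coordinate $j$, only the points between the old and the new rank of the first point move, each by one stratum. By telescoping,
\[
\sum_i|g(V_i^j)-g(\widetilde V_i^j)|=2|g(V_1^j)-g(\widetilde V_1^j)|.
\]
On one half of each stratum, $|g|$ is at least its value at the midpoint. So $\E[g(V_1^j)^2]\le2\|g\|_2^2$. The Efron--Stein inequality now bounds $\Var Z_n(f)$ by a constant multiple of $\|g\|_2^2$. It therefore suffices to find an absolutely continuous copula for which
\[
\E[Z_n(f)]=\sqrt n\,\E[f(V_1)-f(U_1)]
\]
is unbounded above.

\emph{Step 2: copulas with mass on the diagonal.} Let $\cJ$ be a family of disjoint open subintervals of $(0,1)$, and let $T$ be uniform. If $T$ lies in a member of $\cJ$, draw $T'$ uniformly from that member, and otherwise put $T'=T$. Let $C_\cJ$ be the average of the independence copula and the law of $(T,T')$.

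Suppose that $\cJ$ is finite and that its union equals $[a,1-a]$ up to finitely many points, where $0<a\le1/2$. We show that $\E[Z_n(f)]\to\infty$ under $C_\cJ$. Write
\[
f=\int f_t\,dg(t),\qquad f_t(u)=\bigl|\ind_{\{u^1\le t\}}-\ind_{\{u^2\le t\}}\bigr|,
\]
and split the expectation into three parts according to how $U_1$ was generated.

First let $U_1$ come from the independence copula. Put $r=\lfloor nt+1/2\rfloor$. Let $q_j$ be the $r$-th smallest of $U_2^j,\dots,U_n^j$, with $q_j=0$ if $r=0$ and $q_j=1$ if $r=n$. Then $V_1^j\le t$ if and only if $U_1^j<q_j$, and
\[
\E[w(q_j)]=\frac n{n+1}\,w(r/n)\ge w(t)-\min(w(t),1/n).
\]
The conditional expectation of $f_t(V_1)$ is $\E[q_1+q_2-2q_1q_2]\ge\E[w(q_1)+w(q_2)]$, while that of $f_t(U_1)$ is $2w(t)$. For $n\ge2$, this part of $\E[Z_n(f)]$ is thus at least
\[
-\sqrt n\int\min(w,1/n)\,dg\ge-\sqrt n\int_0^{1/n}\bigl(g(1-s)-g(s)\bigr)\,ds\ge-2\|g\|_2.
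\]

Next let $U_1=(T,T')$ with $T\in[a,1-a]$. For $t\notin[a,1-a]$ we have $f_t(U_1)=0\le f_t(V_1)$. For the other $t$, \eqref{order} and exchangeability give the unconditional bound $\E|f_t(V_1)-f_t(U_1)|\le3/\sqrt n$. So this part is at least $-3(g(1-a)-g(a))$.

Finally let $U_1=(t,t)$ with $t\notin[a,1-a]$, so that $f(U_1)=0$. Conditionally, $n(V_1^1-V_1^2)$ is a sum of $n-1$ i.i.d.\ centred variables of variance $w(t)$, and $\sqrt n(V_1^j-t)$ is bounded in probability. If $g$ is differentiable at $t$, then $\sqrt nf(V_1)$ converges in distribution to $g'(t)|N(0,w(t))|$. By Fatou's lemma, the lower limit of this part is at least
\[
\frac1{\sqrt{2\pi}}\int_{(0,1)\setminus[a,1-a]}\sqrt{w(t)}\,g'(t)\,dt=\infty.
\]

\emph{Step 3: removing the singular part.} For fixed $n$, $\E[Z_n(f)]$ is continuous with respect to weak convergence of copulas. Indeed, the law of the ranks is continuous because ties have probability zero, and $\int f\,dC=2\int(t-C(t,t))\,dg(t)$ is continuous by dominated convergence.

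We construct finite families $\emptyset=\cJ_0\subset\cJ_1\subset\cdots$ as in Step 2, with $a=1/(k+2)$ for $\cJ_k$. Given $\cJ_k$, choose $n_k>n_{k-1}$ such that $\E[Z_{n_k}(f)]>k+1$ under $C_{\cJ_k}$. Adding intervals of length at most $\delta$ to the family moves $(T,T')$ by at most $\delta$. By continuity, there is $\delta_k>0$ such that $\E[Z_{n_k}(f)]>k$ remains true after adding any family of intervals of length at most $\delta_k$. Form $\cJ_{k+1}$ by adding intervals of length at most $\min(\delta_0,\dots,\delta_k)$.

The family $\cJ=\bigcup_k\cJ_k$ covers $(0,1)$ up to a countable set, so $C_\cJ$ is absolutely continuous. Under this copula, $\E[Z_{n_k}(f)]>k$ for all $k$.
\end{proof}

\section{Application to option pricing}
We now apply the results to three kinds of basket options.

\subsection{European and digital basket options}
Let the terminal asset prices be $S^j=g_j(U^j)$, where $g_j$ is the quantile function of $S^j$. Assume that each $S^j$ has a positive density on $(0,\infty)$ and a finite moment of some order greater than two. Then $g$ is absolutely continuous and $J(g)<\infty$. Basket, spread, best-of and worst-of payoffs are Lipschitz functions of the prices, so the corresponding integrands are dominated by a multiple of $g$. By Theorem \ref{T3}, their LHSD estimators are asymptotically normal under every absolutely continuous copula. The bias is $o(n^{-1/2})$, and the mean squared error is $\sigma^2_{LHSD}/n+o(1/n)$.

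The digital payoff $\ind_{\{S^1+\dots+S^d>K\}}$ with strike $K$ is bounded and monotone, so Theorem \ref{T2}(d) applies. The condition on the density holds whenever $c$ is bounded and continuous on $I$. It also holds for every non-degenerate Gaussian copula. Indeed, $\log c$ is then a quadratic function of the vector $z$ of normal scores, and $z$ is Lipschitz with respect to $\rho$. Hence $c_2^*\le c\,e^{\kappa(1+|z|)}$ for some $\kappa$, and H\"older's inequality applies. At a fixed threshold, this gives a limit law for the LHSD estimator of the distribution function of a sum, the quantity studied in \citep{mainik}.

\subsection{Asian and lookback options in the variance gamma model}
In the model of \citep[Section 4]{aht}, the price of asset $j$ at the $l$-th of $m$ monitoring dates has the form
\[
S^j_l=s_{j,l}\exp\Bigl(\sum_{k=1}^l\bigl(Y^+_{j,k}-Y^-_{j,k}\bigr)\Bigr),\qquad1\le j\le d,
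\]
with constants $s_{j,l}>0$ and gamma variables $Y^\pm_{j,k}$ of scale $\beta_j^\pm$. The $2m$ vectors $(Y^\pm_{j,k})_{1\le j\le d}$ are independent and have copulas $C^\pm$. Up to discounting, the Asian and the lookback basket call pay
\[
\Bigl(\frac1{md}\sum_{l,j}S_l^j-K\Bigr)^+\qquad\text{and}\qquad\Bigl(\max_l\frac1d\sum_jS_l^j-K\Bigr)^+.
\]
Writing each gamma variable as its quantile function of a uniform variable gives an integrand on $(0,1)^{2md}$. This integrand is unbounded, so \citep[Theorem 3.2]{aht} does not apply to it.

\begin{proposition}
Let $C^+$ and $C^-$ be absolutely continuous, and let the asset prices have finite variance. Then the LHSD estimators of both option prices satisfy \eqref{clt}.
\end{proposition}
\begin{proof}
The joint copula is absolutely continuous, and we verify Theorem \ref{T2}(c). For a gamma distribution function $F$, the ratio $F(1-F)/F'$ is continuous on $(0,\infty)$. It tends to zero at $0$ and to the scale parameter at $\infty$. Hence the quantile function $q$ has $wq'$ bounded, which means that $q$ is a Lipschitz function of the logit.

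Both payoffs are Lipschitz in the prices. The integrands are therefore locally Lipschitz and satisfy the bounds in (c) with
\[
M=\kappa\sum_j\exp\Bigl(\sum_{k=1}^mY^+_{j,k}\Bigr)
\]
for a suitable constant $\kappa$. Since $\log M$ is Lipschitz with respect to $\rho$, each $M_R^*$ is bounded by a multiple of $M$. By the independence of the periods, $\E[M^p]<\infty$ whenever $p\beta_j^+<1$ for all $j$. The prices have finite variance exactly when $2\beta_j^+<1$ for all $j$, so some $p>2$ can be chosen.
\end{proof}

The simulations in \citep{aht} use Farlie--Gumbel--Morgenstern copulas, offsets $1/2$, and parameters with $\beta_j^+\approx0.04$. They are therefore covered by this proposition.

\end{document}
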